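# Optimal Complexity in Decentralized Learning over Large Networks with Limited Link Churn

Claude

*Autonomous unpublished manuscript*

## Abstract

On a static network with inverse spectral gap $\chi$, decentralized optimization pays a factor $\sqrt\chi$ in communication. On a time-varying network it pays $\chi$, and this loss is known to occur even if only two links change per round. The lower bounds for such slowly changing networks, however, are free to choose the number of nodes.

This paper fixes the size $n\ge\chi$ and determines the optimal complexity, up to logarithmic factors, when $c\ge4$ links may change in every round. With $\Lambda=\min\{\chi,c\chi^2/n\}$, the network factor is $\sqrt\chi+\Lambda$ for non-convex stochastic problems, with linear speedup in $n$. It is $\sqrt{\chi(1+\Lambda)}$ for strongly convex problems. Both cases also pay a single additive $\chi$. Large networks therefore regain the full static acceleration under persistent worst-case changes, although accurate consensus on them still takes $\Omega(\chi)$ rounds. We prove the lower bounds and give a gossip algorithm that nearly attains them.

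## 1 Introduction

**Decentralized optimization.** In decentralized learning, $n$ nodes minimize the average of their local functions by exchanging messages with their neighbors. The cost of a network is usually measured by $\chi=1/(1-\beta)$, where $1-\beta$ bounds the spectral gap of its weight matrices from below.

**Link churn.** Most networks are neither static nor redrawn in every round. A few links fail or appear at each moment while the rest stay in place. Over a long run every link may be replaced, so no connected backbone need survive. We ask how much of the static acceleration remains in this setting.

**Prior results in theoretical limits.** For static networks the optimal factor is $\sqrt\chi$, both for strongly convex problems [18] and for non-convex stochastic problems [11, 19]. For arbitrarily changing networks it is $\chi$. Kovalev et al. [9] proved this in the strongly convex case. Huang and Yuan [7] proved it in the non-convex stochastic case, for every fixed $n\ge\chi$.

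Metelev et al. [12] asked whether slow changes permit acceleration. Their follow-up [13] gave a negative answer: two edge changes per round already force the factor $\chi$. These constructions choose $n$ as a function of $\chi$. As [7] points out, $n$ has to be treated as given in stochastic optimization, since it determines the speedup. We show that doing so changes the answer.

**Challenges.** Accelerated decentralized methods typically rely on a routine that brings every node close to the average. Under churn no fast routine of this kind exists. For any $n\ge\chi$, four link changes per round can prevent a group of nodes from hearing the majority for $\Omega(\chi)$ rounds (Theorem 1). An algorithm must therefore make progress while an unknown, moving minority holds outdated information.

That minority also affects the other nodes. Momentum can spread a local disturbance over the whole network. With stochastic gradients, a few poorly averaged values can carry enough noise to destroy the linear speedup.

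**Main results.** Let $\Lambda=\min\{\chi,c\chi^2/n\}$, and let $\kappa$ be the condition number of the objective.

- We prove lower bounds for every $n\ge\chi$ and $c\ge4$, using a family of *satellite graphs*.
- We construct a gossip routine whose error, averaged over the nodes, is $\tilde O(\Lambda/R)$ after $R\ge\tilde O(\sqrt\chi)$ rounds. A filter adds the optimal $1/\sqrt n$ reduction of noise.
- We run this routine at all time scales simultaneously and match the lower bounds up to logarithmic factors. The optimal numbers of rounds are
$$\tilde\Theta\Big(\chi+(\sqrt\chi+\Lambda)\frac{\Delta L}{\epsilon^2}+\frac{\Delta L\sigma^2}{n\epsilon^4}\Big)\ \text{(non-convex)},\qquad \tilde\Theta\Big(\chi+\sqrt{\chi(1+\Lambda)\kappa}\Big)\ \text{(strongly convex)}.$$

Table 1 lists the resulting regimes. The two problem classes have different thresholds for full acceleration. As an example, networks with the spectral gap of a three-dimensional torus have $\chi\asymp n^{2/3}$. With $O(1)$ changes per round, their non-convex factor falls from $n^{2/3}$ to $n^{1/3}$.

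**Table 1.** Optimal network factors, multiplying $\Delta L/\epsilon^2$ and $\sqrt\kappa$ respectively. Logarithms and the additive $\chi$ are omitted.

| Network | Reference | Non-convex | Strongly convex |
|---|---|---|---|
| Static | [11, 18, 19] | $\sqrt\chi$ | $\sqrt\chi$ |
| Arbitrary changes | [7, 9] | $\chi$ | $\chi$ |
| Two changes per round, worst $n$ | [13] | not treated | $\chi$ |
| $c$ changes, $\chi\le n\le c\chi$ | Theorems 2, 3 | $\chi$ | $\chi$ |
| $c$ changes, $c\chi\le n\le c\chi^{3/2}$ | Theorems 2, 3 | $c\chi^2/n$ | $\sqrt{c\chi^3/n}$ |
| $c$ changes, $c\chi^{3/2}\le n\le c\chi^2$ | Theorems 2, 3 | $\sqrt\chi$ | $\sqrt{c\chi^3/n}$ |
| $c$ changes, $n\ge c\chi^2$ | Theorems 2, 3 | $\sqrt\chi$ | $\sqrt\chi$ |

**Other related works.** Acceleration is known when changes are rare [17], when a connected skeleton never changes [12], and for certain Markovian networks [13]. Dvinskikh et al. [5] study slowly varying operators and obtain, among other results, the consensus time $\sqrt\chi+\chi/\tau$ when changes are $\tau$ rounds apart. Our networks may change adversarially in every round and need no skeleton.

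Several ingredients come from earlier work. Running Nesterov's method on weights that only decrease is from [12]. Our lower bound adapts the relay constructions of [7, 9, 13]. We also use gradient tracking [15], dyadic partial sums as in continual counting [3], random projections [8], the analysis of normalized steps [4], and a proximal outer loop [10]. Combining two dual norm estimates follows Nash's heat kernel argument [14].

## 2 Problem setup

**Problem setup.** The nodes start from $0$ and solve
$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),$$
where only node $i$ has access to $f_i$.

**Assumptions.**

- **Function class.** Each $f_i$ is $L$-smooth. In the *non-convex* case, $f(0)-\inf f\le\Delta$. In the *strongly convex* case, each $f_i$ is $\mu$-strongly convex, $\kappa=L/\mu$, and the minimizer satisfies $\|x^\star\|\le D$. The dimension is arbitrary, and in the second case we allow the space $\ell^2$. A bound $b\ge\max_i\|\nabla f_i(0)\|$ will enter only through logarithms.

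- **Gradient oracle class.** Each call at node $i$ returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$, using fresh independent randomness. In the strongly convex case, $\sigma=0$.

- **Weight matrix class.** The matrix $W^t=[w^t_{ij}]$ of round $t$ is symmetric, nonnegative and stochastic, and $\|W^t-\mathbf 1\mathbf 1^\top/n\|_{\rm op}\le\beta=1-1/\chi$. The links of round $t$ are the pairs $i\neq j$ with $w^t_{ij}>0$. The sequence is fixed in advance and unknown to the nodes.

- **Churn.** The lower bounds use sequences in which at most $c$ links appear, disappear or change weight between consecutive rounds. The upper bounds need only
$$\frac1n\sum_{i\ne j}|w^{t+1}_{ij}-w^t_{ij}|\le\nu\quad\text{for all }t.\tag{1}$$
The first condition implies (1) with $\nu=2c/n$. From now on we write
$$\Lambda=\min\{\chi,\nu\chi^2\},$$
with $\nu=2c/n$ when links are counted.

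- **Algorithm class.** In a round, each node makes one oracle call and then broadcasts one message. It learns the identities, messages and link weights of its current neighbors. It also knows the parameters above. This extends the partial averaging model of [7], because a node may lower the weight it gives to a neighbor.

  A *temporal path* follows links in strictly increasing rounds. Algorithms are *zero-respecting* [2]: a coordinate of a node's query or output can be nonzero only if it was nonzero in an earlier oracle answer, obtained there or at a node with a subsequent temporal path to it.

An *$\epsilon$-solution* consists of an output $\hat x_i$ at every node. It must satisfy $\mathbb E\|\nabla f(\hat x_i)\|\le\epsilon$ in the non-convex case, and $\|\hat x_i-x^\star\|\le\epsilon D$ in the strongly convex case. The question we answer is: *given $n$, $\chi$ and $c$, how many rounds are necessary and sufficient to find an $\epsilon$-solution?*

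**Notations.** An *array* $u=(u_1,\dots,u_n)$ has entries in a Hilbert space. Its mean is $\bar u$, which we identify with a constant array. We use
$$\langle u,v\rangle=\frac1n\sum_i\langle u_i,v_i\rangle,\qquad\|u\|_q=\Big(\frac1n\sum_i\|u_i\|^q\Big)^{1/q},\qquad\|u\|_\infty=\max_i\|u_i\|.$$
The map $\operatorname{clip}_\rho$ is the projection onto the ball of radius $\rho$ around $0$. The letter $C$ denotes absolute constants.

## 3 Satellite graphs and separation

With few changes per round, an adversary can delay only a limited part of the network. We therefore record both the length of the delay and the size of that part.

**Definition 1 (Separation).** Split time into consecutive windows of $N$ rounds. A sequence is *$(N,\alpha)$-separating* if there are disjoint sets $\mathcal I_1,\mathcal I_2$, each of size at least $\alpha n$, with the following property. In every window, either no temporal path leads from $\mathcal I_1$ to $\mathcal I_2$, or none leads from $\mathcal I_2$ to $\mathcal I_1$.

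**Definition 2 (Satellite graph).** The graph has a *core* of at least $n/2$ nodes and $m$ *satellites*. The core is a clique with weights $1/(8n)$. Each satellite consists of a hub, $N$ leaves and $N$ numbered relays, and is assigned its own *port* in the core. In state $k\in\{1,\dots,N\}$, the links of each satellite are as follows.

- The leaves and relays $1,\dots,k-1$ are joined to the hub with weight $1/(16N)$.
- Relays $k+1,\dots,N$ are joined to the port with weight $1/(16N)$.
- Relay $k$ is joined to both the hub and the port with weight $1/8$.

Diagonal weights make each row sum equal to one.

**Theorem 1.** Let $256\le\chi\le n$ and $c\ge4$.

1. There is an admissible sequence of satellite graphs, changing at most $c$ links per round, that is $(N,\alpha)$-separating with $N=\Theta(\chi)$ and $\alpha N=\Theta(\Lambda)$. Its first window has no temporal path from $\mathcal I_1$ to $\mathcal I_2$.
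2. There is an admissible static network that is $(N,1/8)$-separating with $N=\Theta(\sqrt\chi)$.

## 4 Lower Bound

**Theorem 2.** Let $n\ge2$, $1\le\chi\le n$ and $c\ge4$. Suppose a zero-respecting algorithm finds an $\epsilon$-solution in $T$ rounds for all admissible functions, oracles and networks with at most $c$ link changes per round.

(a) In the non-convex case, if $\epsilon^2\le\Delta L/C$, then
$$T=\Omega\Big(\chi+(\sqrt\chi+\Lambda)\frac{\Delta L}{\epsilon^2}+\frac{\Delta L\sigma^2}{n\epsilon^4}\Big).$$

(b) In the strongly convex case, if $\epsilon\le1/2$, then
$$T=\Omega\big(\chi+\sqrt{\chi(1+\Lambda)\kappa}\big).$$

**Remark.** The bounds hold for messages of any length. A delayed group that forms a fraction $\alpha$ of the nodes contributes only $\alpha L$ to the smoothness of $f$. This gives the costs $N\alpha\Delta L/\epsilon^2$ and $N\sqrt{\alpha\kappa}$, and explains the two thresholds in Table 1. The proof is in Appendix B.

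## 5 Upper Bound

**Theorem 3.** Let $n\ge2$, $\chi\ge1$ and $\nu\ge0$. There are zero-respecting algorithms that find an $\epsilon$-solution on every sequence satisfying (1) within
$$\text{(a)}\ \ \tilde O\Big(\chi+(\sqrt\chi+\Lambda)\frac{\Delta L}{\epsilon^2}+\frac{\Delta L\sigma^2}{n\epsilon^4}\Big),\qquad\text{(b)}\ \ \tilde O\big(\chi+\sqrt{\chi(1+\Lambda)\kappa}\big)$$
rounds, in the non-convex case with $\epsilon^2\le\Delta L$ and the strongly convex case respectively. Each message contains $O(d)+\tilde O(1)$ real numbers.

Here $\tilde O$ hides powers of the logarithms of $n$, $\chi$ and the ratios $\Delta L/\epsilon^2$, $b/\epsilon$ in (a), or $\kappa$, $1/\epsilon$, $b/(LD)$ in (b).

The method has three layers, all analyzed in Appendix C. Throughout, $\ell\ge4\ln(2n\chi)$ is an integer.

**Mixing.** Momentum is used in short *passes*. In round $k$ of a pass, each link is given the smallest weight $\underline w^k_{ij}$ that it has had since the pass began. Both endpoints know this weight. Let $\mathcal L_k$ be the corresponding Laplacian, so that $(\mathcal L_ky)_i=\sum_{j\ne i}\underline w^k_{ij}(y_i-y_j)$. One multiplication by $\mathcal L_k$ takes one round.

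> **Algorithm 1: Mix$(u,R)$**, for a budget $R\ge16\sqrt\chi\,\ell^2$.
>
> If $R\ge16\chi\ell^2$, run $R$ rounds of plain gossip $u\leftarrow W^tu$ and return the result. Otherwise, if $\nu>1/\chi$, return $u$. In the remaining case set
> $$\tau=\lceil16\chi\ell^2/R\rceil,\quad\theta=1/\tau,\quad r=1-\theta,\quad\lambda=(\tau^2-1)/2,\quad U=\tau\ell,\quad J=\lceil4\chi\ell/\tau^2\rceil.$$
> Apply $J$ damped passes and then $J$ undamped passes, each to the output of the previous one.
>
> *Damped pass on $u$.* Set $x_0=p_0=0$. For $0\le k<U$, let
> $$y_k=\frac{x_k+\theta p_k}{1+\theta},\quad g_k=y_k-u+\lambda\mathcal L_ky_k,\quad x_{k+1}=y_k-\theta^2g_k,\quad p_{k+1}=rp_k+\theta y_k-\theta g_k.$$
> Output $p_U$.
>
> *Undamped pass on $u$.* Set $x_0=0$ and $p_0=u$. For $0\le k<U$, let
> $$y_k=x_k+p_k,\quad g_k=\tfrac12\mathcal L_ky_k,\quad x_{k+1}=y_k-g_k,\quad p_{k+1}=p_k-g_k.$$
> Output $\sum_{k\ge0}\pi_kp_{\min\{k,U\}}$, where $\pi_0=\theta^2$ and $\pi_k=\theta(1+\theta)r^k$ for $k\ge1$.

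**Lemma 4 (Mixing).** Mix takes at most $R$ rounds and multiplies its input by an $n\times n$ matrix $P$ that does not depend on the input. With $\delta^2=C(\Lambda\ell^4/R+e^{-\ell/2})$:

1. $\|P\|_{\rm op}\le1$, $P\mathbf 1=a\mathbf 1$ and $\mathbf 1^\top P=a\mathbf 1^\top$, for some $a\in[0,1]$ with $1-a\le\delta^2$;
2. $\|Pu-\bar u\|_2\le\delta\|u\|_\infty$;
3. $\|Pu-\bar u\|_1\le\delta\|u\|_2$.

**Averaging.** Applying Mix twice combines parts 2 and 3 into an error of order $\delta^2$. For noisy inputs, each node also estimates how much noise it carries, and discards its value if that amount is too large.

> **Algorithm 2: Average$(v,R)$**, for a budget $R\ge32\sqrt\chi\,\ell^3$.
>
> Every call to Mix has budget $\lfloor R/\ell\rfloor$. For noise-free inputs, apply Mix twice and return the result. For noisy inputs, let $S=\lceil\log_2n\rceil$ and $\varrho_j=\max\{2^{-j},16/\sqrt n\}$.
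>
> 1. Each node appends to $v_i$ independent vectors $\omega_i^1,\dots,\omega_i^S\sim\mathcal N(0,I_{8\ell}/(8\ell))$.
> 2. For $j=1,\dots,S$, apply Mix. Then every node whose $j$-th appended block has norm above $\varrho_j/2$ sets its entire vector to zero.
> 3. Apply Mix once more and drop the appended blocks.

**Lemma 5 (Averaging).** Let $v=u+\xi$, where $u$ is fixed with $\|u\|_\infty\le\rho$, and the $\xi_i$ are independent and centered with $\mathbb E\|\xi_i\|^2\le s^2$. Average takes at most $R$ rounds, and its output $z$ satisfies
$$\mathbb E\|z-\bar u\|_1\le C\Big(\frac{\Lambda\ell^7}R+e^{-\ell/3}\Big)\rho+\frac{Cs}{\sqrt n}.$$
For noise-free inputs the bound holds surely.

**Tracking.** Suppose a quantity moves by at most $\rho$ per step. Its increment over $2^j$ steps is at most $2^j\rho$, and we can afford $2^jR$ rounds to average that increment. By Lemma 5, all scales then contribute about the same error.

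We apply this to an iteration $Z\leftarrow Z+\Phi(Z)$ with $\Phi=\frac1n\sum_i\Phi_i$. The network *holds* $Z$ if the nodes store *shares* whose mean is $Z$. The largest distance from a share to $Z$ is the *spread*.

A *dyadic interval* is a set of integers $I=(a,a']$ whose length $|I|$ is a power of two dividing $a\ge0$. It is *ready* at step $k$ if $a'+|I|-1\le k$. Let $\mathcal D_k$ be the family of maximal ready intervals.

> **Algorithm 3: Multi-scale tracking**, with horizon $K$, radius $\rho$ and batch size $R$.
>
> Gossip the shares of $Z^0$ for $\lceil\chi\ell\rceil$ rounds, obtaining $z_i^0$. At each node, average $R$ samples of $\Phi_i(z_i^0)$. Gossip these averages for $\lceil\chi\ell\rceil$ rounds, obtaining $h_i^{\rm init}$. Set $u_i^0=0$.
>
> For $k=0,\dots,K-1$:
>
> 1. For each dyadic $I=(a,k]$, start a noise-free *position job* Average$(u^k-u^a,|I|R)$.
> 2. Let $z_i^k$ be $z_i^0$ plus the sum of the local outputs of the position jobs of $\mathcal D_k$.
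> 3. For each dyadic $I=(a,k]$, estimate
> $$\Phi_i\big(z_i^a+\operatorname{clip}_{|I|\rho}(z_i^k-z_i^a)\big)-\Phi_i(z_i^a)$$
> using $R$ fresh samples at each of the two points. Start a *field job* that applies Average to these estimates with budget $|I|R$.
> 4. Let $h_i^k$ be $h_i^{\rm init}$ plus the sum of the local outputs of the field jobs of $\mathcal D_k$.
> 5. Set $u_i^{k+1}=u_i^k+\operatorname{clip}_\rho(h_i^k)$.

The jobs share the rounds in turn, as specified in Appendix C.4. The network holds $Z^k=Z^0+\bar u^k$ through the shares $z_i^0+u_i^k$.

**Lemma 6 (Tracking).** Let each $\Phi_i$ be $6$-Lipschitz, and let node $i$ obtain one unbiased sample of it per round, with variance at most $\varsigma^2$. Let $B$ bound both the spread of $Z^0$ and $\max_i\|\Phi_i(Z^0)\|$. For any $\eta\in(0,1]$, one can choose $\ell$ and $R$ so that Algorithm 3 takes
$$\tilde O\Big(\chi+K\Big(\sqrt\chi+\frac\Lambda\eta+\frac{\varsigma^2}{n\eta^2\rho^2}\Big)\Big)$$
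rounds, and for all $k<K$,
$$Z^{k+1}=Z^k+\frac1n\sum_i\operatorname{clip}_\rho(h_i^k),\qquad\mathbb E\|h^k-\Phi(Z^k)\|_1\le\eta\rho.\tag{2}$$
The hidden factor is polynomial in $\ln(2n\chi K(1+B/\rho)/\eta)$. If $\varsigma=0$, the bound holds surely.

Theorem 3 follows by applying Lemma 6 to gradient descent and to Nesterov's method.

## 6 Conclusion

We determined, up to logarithmic factors, the complexity of decentralized optimization in terms of the size, spectral gap and link churn of the network. Slowly changing networks rule out acceleration when $n\lesssim c\chi$, and admit polynomial gains once $n$ is polynomially larger. Our logarithmic factors are large and have not been optimized. Reducing them, treating noisy strongly convex problems, and removing the need to know $\nu$ remain open.

## Appendix A. Satellite Graph

*Proof of Theorem 1.* For $x\in\mathbb R^n$, put $E=\sum_{i<j}w_{ij}(x_i-x_j)^2$. In both constructions the off-diagonal row sums are at most $1/2$, so $W$ is positive semidefinite. The spectral condition therefore follows if, for each $x$, we find a number $x_\circ$ with $\sum_i(x_i-x_\circ)^2\le\chi E$.

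**Part 1.** Set $N=\lfloor\chi/208\rfloor$ and $m=\min\{\lfloor c/4\rfloor,\lfloor n/(6N)\rfloor\}\ge1$. The satellites use at most $3mN\le n/2$ nodes. All other nodes form the core.

Shift $x$ so that its mean over the core is zero. The links inside the core contribute $E_0\ge\frac1{16}\sum_{i\in\rm core}x_i^2$.

Consider a satellite whose links contribute $E'$, and let $y$ be the value at its port. Its hub is joined to the port by two links of weight $1/8$. Hence the squared values at the hub, the active relay and the port are each at most $3y^2+24E'$. Each of the other $2N-1$ nodes is attached to the hub or the port with weight $1/(16N)$. The sum of squares over the satellite is thus at most
$$4N(3y^2+24E')+32NE'=12Ny^2+128NE'.$$
The ports are distinct, so
$$\sum_ix_i^2\le16(12N+1)E_0+128N(E-E_0)\le208NE\le\chi E.$$

Let the states be $1,\dots,N$ in odd windows and $N,\dots,1$ in even windows. A change of state affects four links per satellite, and $4m\le c$. Let $\mathcal I_1$ be the set of leaves and $\mathcal I_2$ the core. Then $\alpha=mN/n$ is valid, and $\alpha N=\Theta(\min\{\chi,c\chi^2/n\})$.

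In an odd window, induction shows that after the round in state $k$, paths from $\mathcal I_1$ have reached only hubs, leaves and relays numbered at most $k$. In an even window, paths from $\mathcal I_2$ have reached only the core and relays numbered at least $k$. This proves separation.

**Part 2.** Set $N=\lfloor\sqrt\chi/16\rfloor$ and $m=\lfloor n/(4N)\rfloor\ge1$. Divide the nodes into $4N$ layers of size $m$ or $m+1$. Join all pairs in consecutive layers with weight $1/(8m)$.

Let $X_k$ be the value at a uniformly random node of layer $k$, chosen independently for each $k$. Then $\sum_k\mathbb E(X_{k+1}-X_k)^2\le8E/m$. Take $x_\circ=\mathbb EX_1$. For $k\ge2$, Jensen's and the Cauchy–Schwarz inequalities give
$$\mathbb E(X_k-x_\circ)^2\le\mathbb E(X_k-X_1)^2\le32NE/m.$$
The same bound holds for $k=1$, since $\operatorname{Var}X_1\le\mathbb E(X_1-X_2)^2$. As $n\le8Nm$, we obtain $\sum_i(x_i-x_\circ)^2\le256N^2E\le\chi E$.

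The first $N$ and last $N$ layers each contain at least $n/8$ nodes, and they are more than $N$ hops apart. ∎

## Appendix B. Lower Bound

### B.1 Proof of Theorem 2

Let $\operatorname{prog}(x)$ be the largest index of a nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$. Call $(F_1,F_2)$ an *alternating pair* if $\operatorname{prog}(\nabla F_j(x))\le\operatorname{prog}(x)+1$ always holds, and equality requires $\operatorname{prog}(x)$ to be even for $j=1$ and odd for $j=2$.

**Lemma 7** ([1, Lemma 2] and [6, Lemma 4]; see [7, Appendix B]). There are absolute constants $L_0,\Delta_0$ with the following property. For every $d$ there is an alternating pair of $L_0$-smooth functions on $\mathbb R^d$ whose mean $F$ satisfies $F(0)-\inf F\le\Delta_0d$, and $\|\nabla F(x)\|\ge1$ whenever $x_d=0$.

**Progress bound.** Consider an $(N,\alpha)$-separating sequence. Give the nodes of $\mathcal I_j$ a rescaled copy of $F_j$, and optionally add a multiple of $\|x\|^2$ at all nodes. With exact gradients, every output after $T$ rounds satisfies
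$$\operatorname{prog}(\hat x_i)\le2\lceil T/N\rceil.\tag{3}$$

To see this, let $k$ be the largest index discovered before a window. The indices $k+1,k+2,k+3$ can be discovered only in this order, and only by the two sets in alternation. Discovering all three in the window would require temporal paths in both directions within it. So each window adds at most two indices.

If $\chi<256$, we instead use $W^t=\mathbf 1\mathbf 1^\top/n$, $N=1$, $\alpha=1/3$, and two disjoint sets of size $\lfloor n/2\rfloor$. Then (3) holds because each round adds at most one index.

**Instance 1: the term $\chi$.** For $\chi<256$ it suffices that $T\ge1$. Otherwise use Theorem 1(1), and let
$$f_i(x)=\frac{L'}2\|x\|^2-\frac{ng}{|\mathcal I_1|}x_1\mathbb 1\{i\in\mathcal I_1\}.$$
Take $(L',g)=(L,\sqrt{2L\Delta})$ in case (a), and $(L',g)=(\mu,\mu D)$ in case (b). If $T\le N$, the nodes of $\mathcal I_2$ must output $0$, which is not an $\epsilon$-solution. Hence $T=\Omega(\chi)$. In particular, $N=O(T)$ for all the networks used below.

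**Instance 2: non-convex functions.** Apply Lemma 7 with $d=2\lceil T/N\rceil+1$. For $i\in\mathcal I_j$ let
$$f_i(x)=\frac{\alpha n}{|\mathcal I_j|}\cdot\frac{Ls^2}{L_0}F_j(x/s),\qquad s^2=\frac{L_0\Delta}{2\alpha L\Delta_0d},$$
and let $f_i=0$ elsewhere. Each $f_i$ is $L$-smooth. Moreover $f(x)=2\alpha Ls^2F(x/s)/L_0$, so $f(0)-\inf f\le\Delta$. By (3),
$$\epsilon^2\ge\Big(\frac{2\alpha Ls}{L_0}\Big)^2=\frac{2\alpha L\Delta}{L_0\Delta_0d}.$$
Thus $T+N=\Omega(\alpha N\Delta L/\epsilon^2)$. The two parts of Theorem 1 give the terms with $\Lambda$ and $\sqrt\chi$.

For the noise term we use [1, Theorem 1]. It states that a centralized zero-respecting algorithm needs $\Omega(\Delta L\sigma^2/\epsilon^4)$ oracle calls to reach $\mathbb E\|\nabla f\|\le\epsilon$ when $\epsilon^2\le\Delta L/C$. Give that instance to every node. The network makes $nT$ calls, which proves (a).

**Instance 3: strongly convex functions.** On $\ell^2$, take the alternating pair
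$$F_1(x)=(x_1-1)^2+\sum_{k\ge1}(x_{2k}-x_{2k+1})^2,\qquad F_2(x)=\sum_{k\ge1}(x_{2k-1}-x_{2k})^2.$$
Let $f_i=\frac\mu2\|x\|^2+\frac{\alpha n}{|\mathcal I_j|}\frac{L-\mu}4F_j$ for $i\in\mathcal I_j$, and $f_i=\frac\mu2\|x\|^2$ elsewhere. These functions are $L$-smooth and $\mu$-strongly convex.

If $\alpha(\kappa-1)<1$, then $N\sqrt{\alpha\kappa}=O(N)=O(T)$ already. Otherwise, the optimality conditions give $x_k^\star=q^k$, where
$$q=\frac{\sqrt{\tilde\kappa}-1}{\sqrt{\tilde\kappa}+1},\qquad\tilde\kappa=1+2\alpha(\kappa-1)\ge\max\{3,\alpha\kappa\}.$$
Rescale so that $\|x^\star\|=D$. By (3), $\epsilon\ge q^{2\lceil T/N\rceil}$. Since $\ln(1/q)\le5/\sqrt{\tilde\kappa}$, we get $T+N=\Omega(N\sqrt{\alpha\kappa})$. Theorem 1 turns this into $\sqrt{\chi\Lambda\kappa}$ and $\sqrt{\chi\kappa}$, proving (b). ∎

## Appendix C. Upper Bound

### C.1 Preliminary

**Plain gossip.** Running $\lceil\chi\ell\rceil$ rounds preserves the mean and multiplies $\|u-\bar u\|_2$ by at most $e^{-\ell}$. It therefore multiplies the spread by at most $\sqrt n\,e^{-\ell}$.

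**Nesterov's step.** We need the standard estimate [16] with an arbitrary comparison point.

**Lemma 8.** Let $F$ be $L$-smooth and $\mu$-strongly convex. Put $\theta=\sqrt{\mu/L}$, $r=1-\theta$, and
$$y=\frac{x+\theta p}{1+\theta},\quad g=\nabla F(y),\quad x^+=y-\frac gL,\quad p^+=rp+\theta y-\frac\theta\mu g.$$
Then for every $z$,
$$F(x^+)+\frac\mu2\|p^+-z\|^2\le r\Big(F(x)+\frac\mu2\|p-z\|^2\Big)+\theta F(z).$$

*Proof.* Add the three inequalities
$$F(x^+)\le F(y)-\frac{\|g\|^2}{2L},$$
$$F(y)\le rF(x)+\theta F(z)+\langle g,r(y-x)+\theta(y-z)\rangle-\frac{\theta\mu}2\|y-z\|^2,$$
$$\frac\mu2\|p^+-z\|^2\le\frac{r\mu}2\|p-z\|^2+\frac{\theta\mu}2\|y-z\|^2-\theta\langle g,r(p-z)+\theta(y-z)\rangle+\frac{\|g\|^2}{2L}.$$
The inner products sum to $r\langle g,(1+\theta)y-x-\theta p\rangle=0$. ∎

### C.2 Proof of Lemma 4

If $R\ge16\chi\ell^2$, the claim follows from plain gossip. If $R<16\chi\ell^2$ and $\nu>1/\chi$, then $\Lambda=\chi$. For large $C$ this gives $\delta\ge2$, and $P=I$ suffices.

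In the remaining case, $\Lambda=\nu\chi^2$ and
$$2\le\tau\le2\sqrt\chi,\qquad\tau\le32\chi\ell^2/R,\qquad J\le8\chi\ell/\tau^2,\qquad r^U\le e^{-\ell}.\tag{4}$$
The number of rounds is $2JU\le16\chi\ell^2/\tau\le R$.

Fix a pass. Write $\mathcal L_*=\mathcal L_{U-1}$, and set $\mathcal L_k=\mathcal L_*$ for $k\ge U$. Let
$$\mathcal E_k(z)=\langle z,\mathcal L_kz\rangle=\frac1{2n}\sum_{i\ne j}\underline w^k_{ij}\|z_i-z_j\|^2,$$
and define $\mathcal E_*$ in the same way. We have $0\preceq\mathcal L_{k+1}\preceq\mathcal L_k\preceq2I$. By (1), the total weight lost in the pass satisfies
$$\frac1n\sum_{i\ne j}(\underline w^0_{ij}-\underline w^{U-1}_{ij})\le\varphi:=\nu U.$$
Consequently, whenever $\|z\|_\infty\le1$,
$$\chi^{-1}\|z-\bar z\|_2^2\le\mathcal E_0(z)\le\mathcal E_*(z)+2\varphi.\tag{5}$$

We compare each pass with the resolvent $Q=(I+\lambda\mathcal L_*)^{-1}$. Its Neumann series in the stochastic matrix $I-\mathcal L_*$ shows that $Q$ is symmetric, nonnegative and stochastic. Hence $Q$ preserves means and is a contraction in $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

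**Step 1: products of resolvents.** Let $Q_1,\dots,Q_J$ be the resolvents of any $J$ passes, in any order. Suppose $\|u\|_\infty\le1$. Put $\phi_0=u$, $\phi_j=Q_j\phi_{j-1}$ and $V_j=\|\phi_j-\bar u\|_2^2$.

We have $\|\phi_j\|_\infty\le1$ and $\phi_{j-1}-\bar u=(I+\lambda\mathcal L_*)(\phi_j-\bar u)$. Thus (5) gives
$$V_{j-1}\ge V_j+2\lambda\mathcal E_*(\phi_j)\ge(1+2\lambda/\chi)V_j-4\lambda\varphi.$$
Equivalently, $V_j-2\varphi\chi\le(V_{j-1}-2\varphi\chi)/(1+2\lambda/\chi)$.

Now $2\lambda/\chi\in[3\tau^2/(4\chi),4]$, and $\ln(1+x)\ge0.4x$ on $[0,4]$. With $V_0\le1$ and our choice of $J$, this yields $V_J\le\delta_0^2:=e^{-\ell}+2\varphi\chi$. Applying the estimate also to the reversed product and taking adjoints, we obtain for all $u$
$$\|Q_J\cdots Q_1u-\bar u\|_2\le\delta_0\|u\|_\infty,\qquad\|Q_J\cdots Q_1u-\bar u\|_1\le\delta_0\|u\|_2.\tag{6}$$

**Step 2: damped passes.** Let $F_k(x)=\frac12\|x-u\|_2^2+\frac\lambda2\mathcal E_k(x)$, and let $F_*=F_{U-1}$. These functions are $1$-strongly convex and $\tau^2$-smooth, and they decrease with $k$. Round $k$ of the pass is Nesterov's step on $F_k$. Iterating Lemma 8 gives, for every array $z$,
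$$F_*(x_U)+\tfrac12\|p_U-z\|_2^2\le\tfrac12r^U(\|u\|_2^2+\|z\|_2^2)+(1-r^U)F_0(z)\le F_0(z)+r^U\langle u,z\rangle.\tag{7}$$
Taking $z=0$ shows that $\|p_U\|_2\le\|u\|_2$. Also $p_{k+1}=rp_k+\theta u-\theta\lambda\mathcal L_ky_k$, so the pass multiplies both means and constant arrays by $1-r^U$.

Suppose $\|u\|_2\le1$, and let $\phi$ be any array with $\|\phi\|_\infty\le1$. Take $z=Q\phi$. Then $\nabla F_*(z)=\phi-u$, so strong convexity gives $F_*(x_U)\ge F_*(z)-\frac12\|u-\phi\|_2^2$. By (5), $F_0(z)\le F_*(z)+\lambda\varphi$. Substituting into (7),
$$\|p_U-Q\phi\|_2^2\le\|u-\phi\|_2^2+2\lambda\varphi+2e^{-\ell}.$$

Thus the *squared* deviations from the resolvent sequence add up over the passes. Let $P_{\rm d}$ be the product of the $J$ damped passes. By induction and (6),
$$\|P_{\rm d}u-\bar u\|_2\le\Big(\delta_0+\sqrt{2J(\lambda\varphi+e^{-\ell})}\Big)\|u\|_\infty.\tag{8}$$

**Step 3: undamped passes.** For the analysis, continue the recursion forever using $\mathcal L_*$. Since $\mathcal L_k\preceq2I$,
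$$\tfrac12\mathcal E_k(x_{k+1})\le\tfrac12\mathcal E_k(y_k)-\|g_k\|_2^2.$$
Expanding the square also gives
$$\|p_{k+1}\|_2^2=\|p_k\|_2^2-\tfrac12\big(\mathcal E_k(y_k)+\mathcal E_k(p_k)-\mathcal E_k(x_k)\big)+\|g_k\|_2^2.$$
Adding the two,
$$\|p_{k+1}\|_2^2+\tfrac12\mathcal E_k(x_{k+1})+\tfrac12\mathcal E_k(p_k)\le\|p_k\|_2^2+\tfrac12\mathcal E_k(x_k).$$

Put $d_k=\|u\|_2^2-\|p_k\|_2^2$. As the forms $\mathcal E_k$ decrease, induction gives $d_k\ge\frac12\mathcal E_k(x_k)\ge0$ and $d_{k+1}\ge\frac12\mathcal E_k(p_k)$. Therefore
$$\mathcal E_k(y_k)\le4(d_k+d_{k+1}).\tag{9}$$

The weights $\pi_k$ sum to one. Let $z=\sum_k\pi_kp_k$. Both $z$ and the actual output are linear contractions of $u$ in $\|\cdot\|_2$, and both preserve means and constants. They differ by at most $2r^U\|u\|_2$.

From $x_k=p_1+\dots+p_k$ and $p_k=u-\sum_{l<k}g_l$, summing geometric series gives
$$z=\theta^2\sum_kr^ky_k,\qquad z=u-\lambda\theta^2\sum_kr^k\mathcal L_ky_k.$$
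Hence
$$z=Q(u-q),\qquad q=\lambda\theta^2\sum_kr^k(\mathcal L_k-\mathcal L_*)y_k.$$

Only lost weight contributes to $q$. By Cauchy–Schwarz, $\|(\mathcal L_k-\mathcal L_*)y\|_1\le\sqrt{2\varphi\,\mathcal E_k(y)}$. Using (9), $\lambda\theta^2\le1/2$, $d_0=0$ and $r\ge1/2$,
$$\|q\|_1^2\le2\varphi\tau\sum_kr^k(d_k+d_{k+1})\le6\varphi\tau^2\sum_k\pi_kd_k\le6\varphi\tau^2\big(\|u\|_2^2-\|z\|_2^2\big).$$
The last inequality is Jensen's.

Over $J$ untruncated passes the right-hand sides telescope. So $\sum_j\|q_j\|_1\le\tau\sqrt{6\varphi J}\,\|u\|_2$. The resolvents are contractions in $\|\cdot\|_1$. By (6), the product $P_{\rm u}$ of the actual undamped passes satisfies
$$\|P_{\rm u}u-\bar u\|_1\le\Big(\delta_0+\tau\sqrt{6\varphi J}+2Je^{-\ell}\Big)\|u\|_2.\tag{10}$$

**Step 4: composition.** The matrix $P=P_{\rm u}P_{\rm d}$ satisfies part 1 with $a=(1-r^U)^J\ge1-Je^{-\ell}$. Part 2 follows from (8), because $P_{\rm u}$ is a contraction that fixes constants. Part 3 follows by applying (10) to $P_{\rm d}u$, whose mean is $a\bar u$.

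Finally, (4) and $\ell\ge4\ln(2\chi)$ give
$$\varphi\chi+\tau^2\varphi J=O(\nu\chi\tau\ell^2)=O(\Lambda\ell^4/R),\qquad Je^{-\ell}\le2\chi\ell e^{-\ell}\le2e^{-\ell/2}.$$
These are the required bounds on $\delta$. ∎

### C.3 Proof of Lemma 5

There are at most $S+1\le\ell$ calls to Mix. Denote their matrices by $P_1,P_2,\dots$. They satisfy Lemma 4 with $\delta^2=O(\Lambda\ell^5/R+e^{-\ell/2})$. By scaling, assume $\rho=1$.

**Noise-free inputs.** For any array $e$ and any of these matrices $P$, parts 1 and 3 of Lemma 4 give
$$\|P(\bar u+e)-\bar u\|_1\le\delta\|e\|_2+\|\bar e\|+\delta^2.\tag{11}$$
For $e=P_1u-\bar u$ we have $\|e\|_2\le\delta$ and $\|\bar e\|\le\delta^2$. So $\|P_2P_1u-\bar u\|_1\le3\delta^2$.

**The filter.** Let $M_0=I$. Let $M_j$ be obtained from $P_jM_{j-1}$ by zeroing the rows of the nodes discarded in stage $j$. Then $\|M_j\|_{\rm op}\le1$, the output is $P_{S+1}M_Sv$, and these matrices are independent of $\xi$.

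The matrix $P_jM_{j-1}$ depends only on the network and on $\omega^1,\dots,\omega^{j-1}$. Conditionally on these, the $j$-th block at node $i$ is distributed as the Euclidean norm of row $i$ times a $\mathcal N(0,I_{8\ell}/(8\ell))$ vector. By the chi-square tail bounds, its norm is within a factor of two of the row norm, except with probability $2e^{-2\ell}$.

All $nS$ estimates are therefore accurate with probability at least $1-e^{-\ell}$. The complementary event contributes at most $e^{-\ell}(2+s)\le2\delta^2+s/\sqrt n$ to the expected error. Condition on accurate estimates from now on.

Every row of $M_j$ then has norm at most $\varrho_j$. A row discarded in stage $j$ had norm above $\varrho_j/4$. The mean row of $M_{j-1}$ has norm at most $1/\sqrt n\le\varrho_j/16$. So a discarded row is at distance at least $\varrho_j/8\ge\varrho_{j-1}/16$ from that mean row.

Apply Lemma 4(2) to the array of rows of $M_{j-1}$. Markov's inequality shows that a fraction at most $256\delta^2$ of the nodes is discarded in stage $j$.

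**Noise.** By independence of the $\xi_i$,
$$\mathbb E\|P_{S+1}M_S\xi\|_1\le\big(\mathbb E\|M_S\xi\|_2^2\big)^{1/2}\le\varrho_Ss\le16s/\sqrt n.$$

**Signal.** If $\delta>1$, the trivial error bound $2$ suffices. Otherwise put $e_j'=P_jM_{j-1}u-\bar u$ and $e_j=M_ju-\bar u$. As above, $\|e_1'\|_2\le\delta$ and $\|\overline{e_1'}\|\le\delta^2$. For $j\ge2$, Lemma 4(1) gives
$$\|e_j'\|_2\le\|e_{j-1}\|_2+\delta^2,\qquad\|\overline{e_j'}\|\le\|\bar e_{j-1}\|+\delta^2.$$
Discarding replaces a fraction at most $256\delta^2$ of the entries of $e_j'$ by $-\bar u$. Hence
$$\|e_j\|_2\le\|e_j'\|_2+16\delta,\qquad\|\bar e_j\|\le\|\overline{e_j'}\|+16\delta\|e_j'\|_2+256\delta^2.$$
By induction, $\|e_S\|_2\le17S\delta$ and $\|\bar e_S\|=O(S^2\delta^2)$. Inequality (11) bounds the signal error by $O(S^2\delta^2)=O(\Lambda\ell^7/R+e^{-\ell/3})$. ∎

### C.4 Proof of Lemma 6

**The partition.** Dyadic subintervals of a ready interval are ready. Every unit interval in $(0,k]$ is ready at step $k$. Thus $\mathcal D_k$ partitions $(0,k]$.

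If $(a,a']\in\mathcal D_k$ has length $s$, its parent is not ready. This forces $k+1-3s<a'\le k+1-s$, so there are at most two intervals of each length. With $H=\lfloor\log_2K\rfloor+1$, we get $|\mathcal D_k|\le2H$.

**The schedule.** Divide the rounds cyclically among $2H$ channels, one for each job type and interval length. Each channel sees a sequence satisfying (1) with $2H\nu$ in place of $\nu$.

A step has three parts, each of $2HR$ rounds. Position jobs start at the beginning of the first part. The at most $2HR$ samples are drawn in the second part. Field jobs start at the beginning of the third.

A job for an interval of length $s$ needs $sR$ rounds of its channel. If it starts in step $k$, it finishes by the end of the same part of step $k+s-1$. Its output is therefore available whenever its interval is ready, and its channel is free for the next job. The total number of rounds is $O(\chi\ell+HRK)$.

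**The errors.** Each $u_i^k$ moves by at most $\rho$ per step. A position job therefore has signal at most $|I|\rho$. By clipping, a field job has signal at most $6|I|\rho$. Conditionally on the past, its noise is centered and independent across nodes, with variance at most $2\varsigma^2/R$.

For $R\ge32\sqrt\chi\,\ell^3$, Lemma 5 bounds the expected error of every job by
$$\mathsf e:=C\Big(\frac{H\Lambda\ell^7}R+Ke^{-\ell/3}\Big)\rho+\frac{C\varsigma}{\sqrt{nR}}.$$
For position jobs this bound holds surely.

Choose $\ell=\lceil C\ln(2n\chi K(1+B/\rho)/\eta)\rceil$ with $C$ large. The initial gossip gives $\|z^0-Z^0\|_\infty\le\mathsf e$. It also gives
$$\mathbb E\|h^{\rm init}-\Phi(Z^0)\|_1\le6\mathsf e+\frac\varsigma{\sqrt{nR}}+e^{-\ell}\Big(B+6\mathsf e+\frac\varsigma{\sqrt R}\Big)=O(\mathsf e).$$
Summing the position jobs over $\mathcal D_k$, we obtain
$$\|z^k-Z^k\|_1\le(2H+1)\mathsf e.\tag{12}$$

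Consider the field job of $I=(a,a']$, and let $\tilde z_i$ be its clipped query point. Since $\|Z^{a'}-Z^a\|\le|I|\rho$ and clipping is nonexpansive,
$$\|\tilde z_i-Z^{a'}\|\le2\|z_i^a-Z^a\|+\|z_i^{a'}-Z^{a'}\|.$$
By (12) and the Lipschitz bound, the mean signal of the job is within $24(2H+1)\mathsf e$ of $\Phi(Z^{a'})-\Phi(Z^a)$. These increments telescope over $\mathcal D_k$. Hence
$$\mathbb E\|h^k-\Phi(Z^k)\|_1=O(H^2\mathsf e).$$

This is at most $\eta\rho$ for
$$R=\Big\lceil C\Big(\sqrt\chi\,\ell^3+\frac{H^3\Lambda\ell^7}\eta+\frac{H^4\varsigma^2}{n\eta^2\rho^2}\Big)\Big\rceil.$$
The update formula in (2) holds by construction. If $\varsigma=0$, all jobs use the noise-free routine and no randomness is involved. ∎

### C.5 Proof of Theorem 3

All model vectors are linear combinations of oracle answers, so the algorithms are zero-respecting. A message consists of one state vector and at most $8S\ell$ additional numbers.

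**Part (a).** Apply Lemma 6 with
$$\Phi_i=-\nabla f_i/L,\quad\varsigma=\sigma/L,\quad\rho=\epsilon/(3L),\quad\eta=1/8,\quad K=\lceil9\Delta L/\epsilon^2\rceil.$$
This takes the stated number of rounds.

For any vectors $g$ and $h$, we have $\langle h,\operatorname{clip}_\rho h\rangle\ge\rho\|h\|-\rho^2/4$. It follows that
$$\langle g,\operatorname{clip}_\rho h\rangle\ge\rho\|g\|-\rho^2/4-2\rho\|h-g\|.$$
Use this with $g=\Phi(Z^k)$ and $h=h_i^k$, and average over $i$. Smoothness, $\|Z^{k+1}-Z^k\|\le\rho$ and (2) give
$$\mathbb Ef(Z^{k+1})\le\mathbb Ef(Z^k)-\rho\,\mathbb E\|\nabla f(Z^k)\|+L\rho^2.$$
Summing over $k$,
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(Z^k)\|\le\frac\Delta{K\rho}+L\rho\le\frac{2\epsilon}3.$$

One node draws $k$ uniformly from $\{0,\dots,K-1\}$ and floods it. This takes at most $\lceil\chi\ell\rceil$ rounds, since a product of that many weight matrices has positive entries. The nodes then gossip their shares of $Z^k$ for $\tilde O(\chi)$ rounds, until the spread is at most $\rho$. Every node obtains $\hat x_i$ with $\mathbb E\|\nabla f(\hat x_i)\|\le2\epsilon/3+L\rho=\epsilon$.

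**Part (b).** We first record that Nesterov's method tolerates small errors. Let $F$ be as in Lemma 8, with minimizer $x^\star$. In the variables $Z=(x,v)$ with $v=\theta(p-x)$, the step is $Z\mapsto Z+\Phi(Z)$, where
$$\Phi(x,v)=(G,\ rG-v),\qquad G=\frac v{1+\theta}-\frac1L\nabla F\Big(x+\frac v{1+\theta}\Big).$$
Define $\psi\ge0$ by
$$\psi(Z)^2=\frac{F(x)-F(x^\star)}L+\frac12\|\theta(x-x^\star)+v\|^2.$$

Strong convexity and $\|\nabla F\|^2\le2L(F-F(x^\star))$ show that $\psi$ is $2$-Lipschitz and
$$\theta\|x-x^\star\|\le\sqrt2\,\psi(Z),\qquad\|v\|\le3\psi(Z),\qquad\|\Phi(Z)\|\le20\psi(Z).$$
Smoothness gives $\psi(x,0)\le\|x-x^\star\|$. By Lemma 8 with $z=x^\star$, for every perturbation $\zeta$,
$$\psi(Z+\Phi(Z)+\zeta)\le(1-\theta/2)\psi(Z)+2\|\zeta\|.\tag{13}$$

*A direct solver.* Take $F=f$. Define $\Phi_i$ by using $f_i$ in place of $F$. These maps are $6$-Lipschitz and average to $\Phi$.

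Suppose $\psi(Z^0)\le\psi_0$. Apply Lemma 6 with $\rho=20\psi_0$, $\eta=\theta/320$ and $K=\lceil3/\theta\rceil$. While $\psi(Z^k)\le\psi_0$, the vector $\Phi(Z^k)$ lies in the clipping ball. So (2) is Nesterov's step with an error $\|\zeta\|\le\theta\psi_0/16$. By (13) and induction, $\psi$ stays at most $\psi_0$, and
$$\psi(Z^K)\le(e^{-3/2}+1/4)\psi_0\le\psi_0/2.$$

Repeat this $O(\log(\kappa/\epsilon))$ times, starting from $\psi_0=D$ and gossiping the shares after each repetition. The iterates stay within $O(\sqrt\kappa D)$ of $(x^\star,0)$, so $B/\rho$ is polynomially bounded in the parameters hidden by $\tilde O$. We obtain an $\epsilon$-solution in
$$\tilde O\big(\chi+\sqrt{\chi\kappa}+\Lambda\kappa\big)$$
rounds. Put $\kappa_*=\chi/\max\{1,\Lambda\}\ge1$. For $\kappa\le2\kappa_*$ this cost is $\tilde O(\chi)$, as required.

*Large condition numbers.* Suppose $\kappa>2\kappa_*$, and let $L'=L/\kappa_*>\mu$. The Moreau envelope
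$$F(y)=\min_x\Big\{f(x)+\frac{L'}2\|x-y\|^2\Big\}$$
is $L'$-smooth and $\mu/2$-strongly convex, with minimizer $x^\star$. Its gradient is $L'(y-\operatorname{prox}(y))$, where $\operatorname{prox}(y)$ is the minimizing point.

Run Nesterov's method on $F$ with $\theta=\sqrt{\mu/(2L')}$, carrying out its linear operations on shares. If the shares of $y$ are $y_i$, then $\operatorname{prox}(y)$ minimizes the mean of the local functions $f_i(x)+\frac{L'}2\|x-y_i\|^2$. Their condition number is at most $\kappa_*+1\le2\kappa_*$.

Start the direct solver at $y$, and run it to distance $\epsilon D\theta^2/64$ from $\operatorname{prox}(y)$. The resulting error in the outer step has norm at most $\epsilon D\theta^2/32$. By (13),
$$\psi(Z^k)\le e^{-\theta k/2}D+\epsilon D\theta/8.$$
In particular, $\|y-\operatorname{prox}(y)\|\le\|y-x^\star\|=O(D/\theta)$ throughout. We keep all spreads below $D$ by gossiping after each outer step. Each outer step therefore costs $\tilde O(\chi)$ rounds.

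After $O(\theta^{-1}\log(1/(\theta\epsilon)))$ outer steps, $\|x-x^\star\|\le\epsilon D/2$. A final gossip reduces the spread below $\epsilon D/2$. The total number of rounds is
$$\tilde O\big(\chi\sqrt{\kappa/\kappa_*}\big)=\tilde O\big(\sqrt{\chi(1+\Lambda)\kappa}\big).\qquad∎$$
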